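# Privacy Loss of Non-Convex DP-SGD Has a Sharp Threshold at the Concentration Rate of the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asoodeh and Diaz showed that the last iterate of projected DP-SGD has a convergent privacy loss for every loss function. Their bound, like later bounds for non-convex losses, becomes vacuous as the diameter of the domain grows. We determine how far this dependence can be removed. Given a family of bounded convex domains, let $\gamma^*$ be the exponential concentration rate of the algorithm run *without data*. Whenever $\gamma^*>0$, we prove a sharp threshold at $2\eta C/\sigma^2=\gamma^*$, where $\eta$, $C$ and $\sigma$ are the learning rate, clipping constant and noise level. Above it, we construct smooth losses that expose one record almost perfectly, for every dataset size and batch size. Below it, every loss has limiting privacy parameter $\delta=O(1/n)$, independently of dimension and diameter. Boxes and weight decay are always below the threshold. For small learning rates, the dichotomy holds for all families of convex bodies, with $\gamma^*$ the concentration rate of the uniform measure. On $\ell_1$ balls of radius $d$ in $\mathbb R^d$, the threshold is exactly $1$.

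## I. Introduction

Models trained on sensitive records can reveal those records. The standard defense is DP-SGD [ACG+16], which clips each gradient and adds Gaussian noise to each update. Its usual analysis charges for every iterate, so the resulting guarantee deteriorates without limit as training continues.

One can do better when only the final model is released [FMTT18]. In this *hidden state* setting, the privacy loss stays bounded for smooth strongly convex losses [CYS21, YS22] and for smooth convex losses on a bounded domain [AT22]. Asoodeh and Diaz [AD23] removed all assumptions on the loss. For a domain of diameter $D$ and sampling rate $p$, they obtained $(\varepsilon,\delta)$-differential privacy at all times with
$$\delta\le \frac{p\theta}{1-(1-p)\theta},\tag{1}$$
where $\theta<1$ is the contraction coefficient of a Gaussian kernel whose inputs have diameter $D+2\eta C$. They left open whether weight decay can replace the projection.

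The right side of (1) tends to $1$ as $D\to\infty$. This already happens when the weights are clipped to $[-1,1]$ and their number grows. The contraction coefficient is an exact function of the diameter, so a better estimate of it cannot help. We therefore ask which families of domains admit a convergent guarantee that is uniform over the family, and for which noise levels.

### A. Our Contributions and Techniques

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, let $\Pi$ be the projection onto it, and let $\lambda\in[0,1)$. For a dataset $(x_1,\dots,x_n)$, we study
$$W_t=\Pi\Big[(1-\lambda)W_{t-1}-\frac\eta b\sum_{i\in B_t}\mathrm{Clip}\big(\nabla\ell(W_{t-1},x_i)\big)+\sigma Z_t\Big].\tag{2}$$
Here $\mathrm{Clip}(v)=v\min\{1,C/\|v\|\}$, the $Z_t$ are standard Gaussian vectors, and the $B_t$ are uniform batches of size $b$, all independent. We call $(\mathcal W,\lambda)$ a *design* if $\mathcal W$ is bounded or $\lambda>0$. This covers both the projected and the regularized algorithms of [AD23]. Throughout,
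$$a:=\eta C,\qquad L:=2\eta C/\sigma^2 .$$

Let $\pi$ be the stationary law of (2) with zero loss. The *concentration rate* $\gamma^*$ of a family of designs is the best rate $\gamma$ in a tail bound $O(e^{-\gamma r})$ that holds for all centered $1$-Lipschitz functions under all the laws $\pi$.

**Main Theorem (Informal).** *Fix $\eta,C,\sigma$ and any family of bounded designs with $\gamma^*\in(0,\infty]$.*

- *If $L>\gamma^*$, then for all $n$, $b$, $\varepsilon$ and $\delta<1$, some design in the family and some smooth loss violate $(\varepsilon,\delta)$-differential privacy after enough iterations.*
- *If $L<\gamma^*$, then the limiting iterate is $(0,O(1/n))$-differentially private, uniformly over the family, the batch size and the loss.*

Thus the existence of a uniform guarantee is decided by one Markov chain that involves neither data nor loss. As the learning rate tends to zero with $L$ fixed, $\pi$ becomes the uniform measure and the assumption $\gamma^*>0$ can be dropped. In that regime, the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26] gives a simple criterion. A family of convex bodies admits a uniform guarantee for some $L>0$ if and only if its covariance matrices are bounded.

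The lower bound must work on domains about which nothing is known except a failure of concentration. Moreover, at a fixed step size the chain need not be reversible, and its stationary law has no formula. We therefore treat the loss as a controller. If no controller could increase a Lipschitz function at linear speed, then $\pi$ would concentrate. A successful controller can in turn be made to keep the iterate in a set of tiny $\pi$-measure. We let $n-1$ records supply a force just below the critical one, so that the last record decides whether the threshold is crossed.

The upper bound, which this construction also needs, rests on a data processing inequality that shrinks the *order* of the hockey-stick divergence instead of its value.

### B. Comparison with Previous Work

Convergent bounds for non-convex losses have since been obtained under smoothness [CWCL24, LZH+25] and under Hölder continuity of the gradient [CL25]. Non-smooth convex losses are treated in [BFG25]. In these settings, the time-uniform bounds all deteriorate with the diameter. In particular, [CWCL24] uses functional inequalities, but its time-uniform log-Sobolev constant is exponential in the squared radius. We need no regularity of the loss beyond the existence of gradients, and we assume concentration only for the data-free chain.

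Earlier lower bounds concern particular domains. Altschuler and Talwar [AT22] use an interval to show that their dependence on $D$ is optimal in the worst case. Annamalai [Ann24] shows that composition can be tight without projection, and [CBP24] gives related audits. Our lower bound applies to an arbitrary prescribed family with $\gamma^*>0$ and locates the threshold exactly. We know of no earlier result of this kind.

Several ingredients are borrowed. Lemma 3 is the shifted coupling of [ATW06, FMTT18, AT22]. Combining such an estimate with concentration follows ideas of Wang [Wan97] and E. Milman [Mil10] for reversible diffusions. We also use standard average-reward dynamic programming [Put94], and an elementary case of Alberti's principle that any vector field is a gradient off a small set [Alb91]. The examples for small learning rates are exponential mechanisms [MT07].

### C. Notation

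For a Markov kernel $\mathsf K$, we write $\mu\mathsf K$ for its action on measures and $\mathsf Kf$ for its action on functions. We let $\mu(f)=\int f\,d\mu$. The letters $c$ and $\Gamma$ denote small and large positive constants, which may change between occurrences. Their permitted dependencies are stated in each subsection.

## II. Preliminaries

### A. Differential Privacy

**Definition 1.** The *hockey-stick divergence* of order $\varepsilon\ge0$ is
$$\mathsf E_\varepsilon(\mu\|\nu)=\sup_A\,[\mu(A)-e^\varepsilon\nu(A)]=1-\int\min\{d\mu,e^\varepsilon d\nu\}.$$
An algorithm is *$(\varepsilon,\delta)$-differentially private* if its output laws on any two datasets differing in one entry have divergence at most $\delta$.

The divergence is jointly convex, non-increasing in $\varepsilon$, and satisfies the data processing inequality. At $\varepsilon=0$ it is the total variation distance.

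A kernel on $\mathcal W$ is *admissible* if it sends $w$ to the law of $\Pi[(1-\lambda)w+u(w,\omega)+\sigma Z]$, where $\|u\|\le a$ and $\omega$ is auxiliary randomness independent of $Z$. Every DP-SGD kernel is admissible.

An admissible kernel has a unique stationary law, which attracts every initial law in total variation. For bounded $\mathcal W$, this is because any two admissible one-step laws, from any two states, are within a fixed distance $\theta<1$ in total variation, as in [AD23]. For $\lambda>0$, it follows from Harris' theorem [HM11], since $\|w\|$ is a Lyapunov function and bounded sets satisfy a Doeblin condition.

We define $\delta_\infty(\varepsilon)$ as the supremum of $\mathsf E_\varepsilon(\rho\|\rho')$ over all losses and neighboring datasets, where $\rho,\rho'$ are the stationary laws of (2). It does not depend on the initialization. We define $\delta_T(\varepsilon)$ likewise for the laws of $W_T$ with $W_0\sim\pi$. Finally, $\delta_t^{\mathrm{comp}}(\varepsilon)$ is the corresponding supremum for the whole trajectory $(W_0,\dots,W_t)$, taken also over initial laws. Composition accountants bound this last quantity, and $\delta_0^{\mathrm{comp}}=0$.

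### B. Concentration of the Data-Free Chain

Let $\mathsf P$ be the admissible kernel with $u=0$, so that $\pi\mathsf P=\pi$.

**Definition 2.** For independent $X,X'\sim\mu$, let
$$M_\mu(\gamma)=\sup_{f\ 1\text{-Lipschitz}}\mathbb E\,e^{\gamma(f(X)-f(X'))}.$$
The *concentration rate* of a family of measures is $\gamma^*=\sup\{\gamma\ge0:\sup_\mu M_\mu(\gamma)<\infty\}$. The rate of a family of designs is that of its laws $\pi$.

By symmetry, $M_\mu$ is non-decreasing. We use three elementary consequences of the definition:
$$\pi(A)\pi(A')\le M_\pi(\gamma)e^{-\gamma\,\mathrm{dist}(A,A')},\tag{3}$$
$$\pi\big(|f-\pi(f)|>r\big)\le 2M_\pi(\gamma)e^{-\gamma r}\quad\text{for 1-Lipschitz }f,\tag{4}$$
$$M_\pi(\gamma)\le N^2,\qquad N:=\sup_{\pi(A)\ge1/2}\pi\big(e^{\gamma\,\mathrm{dist}(\cdot,A)}\big).\tag{5}$$
For (3), take $f=\mathrm{dist}(\cdot,A)$. Inequality (4) follows from the inequalities of Jensen and Markov. For (5), use $f-m\le\mathrm{dist}(\cdot,\{f\le m\})$ for a median $m$, and the same bound for $-f$.

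## III. Main Results

We begin with the upper bound, since the lower bound relies on it. All proofs are in the appendices.

### A. Below the Threshold

In this subsection we assume
$$L<\gamma,\qquad M_\pi(\gamma)\le M,\qquad \sigma\le\sigma_0,\tag{6}$$
and constants depend only on $(L,\gamma,M,\sigma_0)$. The following inequality takes the place of the coupled non-linear data processing inequality of [AD23].

**Proposition 1.** *There are constants $q\in(0,1)$ and $\kappa_0\ge1$ with the following property. For each $\kappa\ge\kappa_0$ there is an integer $1\le T\le\Gamma\kappa/\sigma^2$ such that, for every law $\mu$ and all admissible $\mathsf Q_1,\dots,\mathsf Q_T$,*
$$\mathsf E_{q\kappa}(\mu\mathsf Q_1\cdots\mathsf Q_T\|\pi)\le\mathsf E_\kappa(\mu\|\pi)+2e^{-c\kappa}.$$

The proof explains the threshold. Concentration converts a log-likelihood ratio $\kappa$ into a distance $\kappa/\gamma$. The noise converts a distance $r$ back into a log-likelihood ratio $Lr$, whatever the loss does. The round trip contracts exactly when $L<\gamma$.

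Call a law *reachable* if it has the form $\pi\mathsf Q_1\cdots\mathsf Q_s$ with admissible kernels, or is a total variation limit of such laws. Proposition 1 has two consequences.

**Lemma 1.** *Every reachable $\mu$ satisfies $\mu(A)\le\Gamma\pi(A)^c$ for all Borel sets $A$.*

**Lemma 2.** *There is a constant $c_0>0$ such that the following holds. Let $\kappa\ge1$, and suppose that $\mathsf E_\kappa(\mu\|\pi)$ and $\mathsf E_\kappa(\nu\|\pi)$ are at most $1/16$. Then $\|\mu\mathsf Q^T-\nu\mathsf Q^T\|_{\mathrm{TV}}\le1-c_0$ for every admissible $\mathsf Q$ and every $T\ge\Gamma\kappa/\sigma^2$.*

Together they show that the influence of old gradients fades at a rate independent of the diameter.

**Theorem 1.** *Under (6), for all $b\le n$, $\varepsilon\ge0$, integers $t\ge0$ and $T\in\mathbb N\cup\{\infty\}$,*
$$\delta_T(\varepsilon)\le\delta^{\mathrm{comp}}_t(\varepsilon)+\frac\Gamma n\,e^{-c\sigma\sqrt t}.$$
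*In particular, $\delta_T(0)\le\Gamma/n$.*

Hence any composition accountant may be stopped after $O(\sigma^{-2}\log^2(1/\delta))$ steps, at an additive cost of $\delta$.

### B. Above the Threshold

Fix $\sigma$, $L$, $n$, a number $M_0$, a level $\delta\in(0,1)$, and rates satisfying
$$0<\gamma_0<\gamma<\gamma_0+\frac{L-\gamma_0}{n}.\tag{7}$$
We consider bounded designs with $M_\pi(\gamma_0)\le M_0$. Constants in this subsection depend on the parameters just listed, but not on the design or on $b$.

By (7), we can choose $s\in(0,1)$ such that
$$sL<\gamma_0,\qquad L\Big(s+\frac{1-s}n\Big)>\gamma .$$
Our datasets are $\mathcal X=(s,\dots,s,1)$ and $\mathcal X'=(s,\dots,s)$. A record $x$ will contribute the step $xa\,u(w)$, where $u$ is a vector field with $\|u\|\le1$. Under $\mathcal X'$ the drift is $sa\,u(w)$. Under $\mathcal X$ it is $\beta_t u(w)$, where
$$\beta_t=a\Big(s+\frac{1-s}{b}\mathbf 1_{\{n\in B_t\}}\Big)\in[0,a].$$
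Call the resulting kernels $\mathsf K'_u$ and $\mathsf K_u$, respectively. Put
$$\bar a=\mathbb E\beta_t,\qquad g=\tfrac12\big(\bar a-\gamma\sigma^2/2\big)>0,\qquad \xi=(1-\delta)/4 .$$

To find $u$, we introduce the Bellman operator
$$\mathsf Hf(w)=\max_{\|u\|\le1}\mathbb E f\big(\Pi[(1-\lambda)w+\beta_1u+\sigma Z_1]\big).$$
If $f$ is $1$-Lipschitz, then so is $\mathsf Hf$, and $\mathsf Hf\le\mathsf Pf+a$. The first step turns a failure of concentration into linear growth under $\mathsf H$.

**Proposition 2.** *If $S\ge\Gamma$ is an integer and $M_\pi(\gamma)>e^{2\gamma aS}$, then some $1$-Lipschitz $f$ satisfies*
$$\pi(\mathsf H^Sf)\ge\pi(f)+gS.\tag{8}$$

Inequality (8) concerns a time-dependent controller and a single terminal time. The second step gives a time-independent field that keeps the iterate in an atypical set almost all the time.

**Proposition 3.** *If $S\ge\Gamma$ and (8) holds, then there are a set $F$ with $\pi(F)\le e^{-cS}$ and a field $u$ such that the stationary law of $\mathsf K_u$ gives $F$ mass at least $1-2\xi$. The field can be taken constant on the cubes of a grid whose faces are $\pi$-null.*

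Since $sL<\gamma_0$, Lemma 1 prevents the same field from filling $F$ under $\mathcal X'$. This yields our main lower bound.

**Theorem 2.** *Under (7), every bounded design with $M_\pi(\gamma_0)\le M_0$ satisfies*
$$\delta_\infty(\varepsilon)>\delta\qquad\text{whenever}\quad 0\le\varepsilon\le c\log M_\pi(\gamma)-\Gamma .$$
*This holds for every $b\le n$ and is witnessed by a $C^\infty$ loss.*

**Corollary 1.** *Fix $\eta,C,\sigma$ and a family of bounded designs with rate $\gamma^*>0$.*

1. *If $L<\gamma^*$, then $\sup\delta_\infty(0)=O(1/n)$ over the family.*
2. *If $L>\gamma^*$, then $\sup\delta_\infty(\varepsilon)=1$ over the family, for all $n$, $b$ and $\varepsilon$.*

Every value of $\gamma^*$ in $(0,\infty]$ occurs at every noise level.

**Proposition 4.** *Fix $\sigma>0$.*

1. *Every design with $\lambda>0$ has $M_\pi(\gamma)\le e^{\gamma^2\sigma^2/\lambda}$.*
2. *For $\lambda=0$ and fixed $D$, the family of all finite products of closed convex sets of diameter at most $D$ has $\gamma^*=\infty$.*
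3. *For each $\gamma_1>0$, some family of bounded circular cones with $\lambda=0$ has $\gamma^*=\gamma_1$.*

Part 1 and Theorem 1 give a dimension-free limiting bound for regularized DP-SGD, which answers the convergence question of [AD23]. Part 2 covers weight clipping and per-neuron norm constraints. For these constraints the bound (1) tends to $1$ with the model size, while the true limit remains $O(1/n)$.

### C. Small Learning Rates

Now let $\lambda=0$, and let $\mathcal W$ be a convex body with uniform measure $\pi_0$. We send $\eta$ and $\sigma$ to zero with $C$ and $L$ fixed, and write $\delta^\circ(\varepsilon)=\limsup_{\sigma\to0}\delta_\infty(\varepsilon)$.

**Theorem 3.** *As $\sigma\to0$, we have $M_\pi(\gamma)\to M_{\pi_0}(\gamma)$ for every $\gamma$. Moreover, for all $n$, $b$ and $\varepsilon$,*
$$\delta^\circ(\varepsilon)\ge1-e^{\varepsilon/2}M_{\pi_0}(L)^{-1/(2n^2)}.$$

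**Corollary 2.** *Consider any family of convex bodies, and let $\gamma^*\in[0,\infty]$ be the rate of their uniform measures.*

1. *If $L<\gamma^*$, then $\sup\delta^\circ(0)=O(1/n)$. If $L>\gamma^*$, then $\sup\delta^\circ(\varepsilon)=1$ for all $n$, $b$ and $\varepsilon$.*
2. *There are universal constants $c,\Gamma$ such that $\delta^\circ(0)\le\Gamma/n$ whenever $L\|\mathrm{Cov}(\pi_0)\|_{\mathrm{op}}^{1/2}\le c$. If the covariance matrices are unbounded in operator norm, then $\gamma^*=0$.*
3. *The bodies $\{w\in\mathbb R^d:\|w\|_1\le d\}$, $d\ge1$, have $\gamma^*=1$. For $L>1$, they satisfy*
$$\delta^\circ(\varepsilon)\ge1-2\exp\Big(\frac\varepsilon2-\frac{(L-1-\log L)\,d}{n^2}\Big).$$

The bodies in part 3 have covariance at most $2I$, so the smallness condition in part 2 cannot be removed.

## IV. Discussion

Our results identify concentration of the data-free chain as the form of confinement that yields a uniform privacy guarantee. Unlike the diameter, it is not monotone in the domain. The cubes $[-1,1]^d$ are below the threshold for every $L$. They contain thin tubes along a diagonal with unbounded covariance, and for small learning rates these tubes are above the threshold for every $L$. Tightening a constraint can therefore destroy privacy.

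Several questions remain. We do not settle the critical case $L=\gamma^*$ in general, and we treat $\gamma^*=0$ only for small learning rates. The finite-time part of Theorem 1 assumes $W_0\sim\pi$, which is a Gaussian initialization for the unprojected algorithm and a data-free burn-in in general. Finally, our constants are not optimized and can be very large, so numerical accounting would need sharper estimates.

## Appendix A. Concentration Rates of the Examples

**Proof of Proposition 4.** *Part 1.* Start the data-free chain at a point. Since $\Pi$ is non-expansive, $W_T$ is a Lipschitz function of $(Z_1,\dots,Z_T)$ with squared constant at most $\sigma^2\sum_{j\ge0}(1-\lambda)^{2j}\le\sigma^2/\lambda$. Gaussian concentration gives the bound for the law of $W_T$, and Fatou's lemma passes it to $\pi$.

*Part 2.* The factors evolve independently, so $\pi=\bigotimes_i\pi_i$. By stationarity, $\pi$ is the image under $\Pi$ of $\bigotimes_i(\pi_i*\mathcal N(0,\sigma^2I))$. Each $\pi_i$ is supported in a ball of radius $D$. By [CCN21, Corollary 1], each convolution therefore satisfies a log-Sobolev inequality with constant $\Lambda=6(4D^2+\sigma^2)e^{4D^2/\sigma^2}$. Tensorization and Herbst's argument give $M_\pi(\gamma)\le e^{\Lambda\gamma^2}$.

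*Part 3.* Put $h=\gamma_1\sigma^2/2$ and $k=h/(\sigma\sqrt d)$, and consider the cone
$$\{(x,y)\in[0,R]\times\mathbb R^d:\|y\|\le k(R-x)\}.$$
If $\|y\|\ge kR$, the first coordinate of $\Pi(x,y)$ is $(x-k\|y\|+k^2R)/(1+k^2)$, clamped to $[0,R]$.

Let $d\to\infty$ with $R$ fixed. Then $kR\to0$, and $k\|y+\sigma Z\|\to h$ in probability, uniformly over the cone. Hence the first marginal of $\pi$ converges to the unique stationary law $\nu_R$ of the walk with $\mathcal N(-h,\sigma^2)$ steps clamped to $[0,R]$. It follows that $M_\pi\to M_{\nu_R}$ locally uniformly. For each $R\in\mathbb N$, choose $d$ so that these two functions are within a factor of $2$ on $[0,2\gamma_1]$.

Let $\nu_\infty$ be the stationary law of the same walk on $[0,\infty)$. The laws $\nu_R$ are stochastically dominated by $\nu_\infty$ and converge weakly to it. By Cramér's estimate [Fel71, Ch. XII], $\nu_\infty([x,\infty))\asymp e^{-\gamma_1x}$. Finally,
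$$\nu_R(e^{\gamma x})\,\nu_R(e^{-\gamma x})\le M_{\nu_R}(\gamma)\le\nu_R(e^{\gamma x})^2 .$$
Thus $M_{\nu_R}(\gamma)$ is bounded in $R$ for $\gamma<\gamma_1$ and unbounded for $\gamma>\gamma_1$. ∎

**The $\ell_1$ ball.** Let $X$ be uniform on $\{\|w\|_1\le d\}$. For $t\in[0,1]$, we have $\mathbb P(X_1\ge td)=(1-t)^d/2$. For $\gamma>1$, take $f(w)=w_1$ and $t=1-1/\gamma$ to obtain
$$M_{\pi_0}(\gamma)\ge\tfrac14e^{2d(\gamma-1-\log\gamma)}.\tag{9}$$
Thus $\gamma^*\le1$.

For the converse, let $Y$ have independent coordinates with density $e^{-|y|}/2$. Bobkov and Ledoux [BL97] proved that, under this density, $\mathrm{Ent}(e^\phi)\le\frac2{1-\gamma}\mathbb E[\phi'^2e^\phi]$ whenever $|\phi'|\le\gamma<1$. Tensorization and Herbst's argument give, for $1$-Lipschitz $\phi$ on $\mathbb R^d$,
$$\mathbb Ee^{\gamma(\phi(Y)-\mathbb E\phi(Y))}\le e^{2\gamma^2/(1-\gamma)}.\tag{10}$$

Let $\Sigma$ be $\|Y\|_1$ plus an independent standard exponential variable. Then $X=dY/\Sigma$ is uniform on the ball and independent of $\Sigma$. The event $d\le\Sigma\le d+\sqrt d$ has probability bounded below, and on it $\|X-Y\|\le\|Y\|/\sqrt d$. So for $1$-Lipschitz $f$, fixed $\gamma<1$ and large $d$,
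$$\mathbb Ee^{\pm\gamma f(X)}\le\Gamma\,\mathbb Ee^{\gamma(\pm f(Y)+\|Y\|/\sqrt d)}\le\Gamma e^{\pm\gamma\mathbb Ef(Y)},$$
with $\Gamma$ depending only on $\gamma$. The last step uses (10) at rate $\gamma(1+d^{-1/2})$, together with $\mathbb E\|Y\|\le\sqrt{2d}$. Multiplying the two bounds shows that $M_{\pi_0}(\gamma)$ is bounded in $d$. Hence $\gamma^*=1$. ∎

## Appendix B. Proofs of the Main Results

We first prove three auxiliary lemmas. The last two assume (6). Put $\tau=\lceil\sigma^{-2}\rceil$, so that $1\le\sigma^2\tau\le1+\sigma_0^2$.

**Lemma 3.** *Let $\mathsf Q$ and $\mathsf Q'$ each be a product of $T$ admissible kernels. Put $\alpha=a$ if every factor of $\mathsf Q'$ is $\mathsf P$, and $\alpha=2a$ otherwise. If $\|x-y\|\le r$, $\Delta\ge(r+\alpha T)/(\sigma\sqrt T)$ and $\kappa\ge\Delta^2/2$, then*
$$\mathsf E_\kappa\big(\mathsf Q(x,\cdot)\|\mathsf Q'(y,\cdot)\big)\le\exp\Big(-\frac{(\kappa-\Delta^2/2)^2}{2\Delta^2}\Big).$$

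**Proof.** Let $u_t,u_t'$ be the two drifts, with the auxiliary randomness suppressed, and let $X_t$ be the first chain started at $x$. Set $Y_0=y$ and
$$h_t=\frac{(1-\lambda)(X_{t-1}-Y_{t-1})}{T-t+1},\qquad Y_t=\Pi\big[(1-\lambda)Y_{t-1}+u_t(X_{t-1})+h_t+\sigma Z_t\big].$$
By induction, $\|X_t-Y_t\|\le r(T-t)/T$. Hence $\|h_t\|\le r/T$ and $Y_T=X_T$.

The process $Y_t$ is the second chain driven by $Z_t+v_t$, where
$$v_t=\big(u_t(X_{t-1})-u'_t(Y_{t-1})+h_t\big)/\sigma .$$
Each $v_t$ is determined before $Z_t$ is drawn, and $\sum_t\|v_t\|^2\le\Delta^2$. Put $G=\sum_t(\langle v_t,Z_t\rangle+\|v_t\|^2/2)$. A Gaussian change of measure gives $\mathsf Q'(y,A)=\mathbb E[e^{-G}\mathbf 1_{\{X_T\in A\}}]$. Therefore
$$\mathsf Q(x,A)\le e^\kappa\mathsf Q'(y,A)+\mathbb P(G>\kappa).$$
The sum $\sum_t\langle v_t,Z_t\rangle$ is sub-Gaussian with variance proxy $\Delta^2$, which bounds the last term as claimed. ∎

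**Lemma 4.** *Let $\kappa\ge0$, $\zeta\in(0,1)$ and $r=(\kappa+\log(M/\zeta^2))/\gamma$. Any law $\mu$ has a coupling $(X,Y)$ with $\pi$ such that $\mathbb P(\|X-Y\|>r)\le\mathsf E_\kappa(\mu\|\pi)+\zeta$.*

**Proof.** By Strassen's theorem [Str65], it suffices to show that
$$\mu(A)\le\pi(A^r)+\mathsf E_\kappa(\mu\|\pi)+\zeta$$
for closed $A$, where $A^r$ is the closed $r$-neighborhood. By (3), $\pi(A)(1-\pi(A^r))\le\zeta^2e^{-\kappa}$. So either $\pi(A^r)\ge1-\zeta$ or $e^\kappa\pi(A)\le\zeta$, and each case gives the inequality. ∎

**Lemma 5.** *Let $\mathsf K,\mathsf K'$ be the kernels of (2) on neighboring datasets. For every $\mu$ and every $j\le\tau$, we have $\chi^2(\mu\mathsf K^j\|\mu\mathsf K'^j)\le\Gamma/n^2$.*

**Proof.** Fix the current state. Before projection, and after centering and scaling, the two one-step densities are $p(z)=\mathbb E\varphi(z-m_B)$ and $p'(z)=\mathbb E\varphi(z-m'_B)$, where $\varphi$ is the standard Gaussian density. With $\alpha=a/\sigma=L\sigma/2$, all the means have norm at most $\alpha$, and
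$$\mathbb E\|m_B-m_B'\|\le\frac bn\cdot\frac{2\alpha}b=\frac{2\alpha}n .$$
Jensen's inequality gives $p'(z)\ge\varphi(z)e^{\langle\bar m,z\rangle-\alpha^2/2}$, where $\bar m=\mathbb Em'_B$. For a unit vector $v$ and $\|m\|\le\alpha$, a Gaussian integral then gives
$$\int\frac{(\partial_v\varphi(z-m))^2}{p'(z)}\,dz\le e^{\alpha^2/2-\|m\|^2+\|2m-\bar m\|^2/2}\big(1+\langle v,m-\bar m\rangle^2\big)\le e^{5\alpha^2}(1+4\alpha^2).$$
Integrate along the segment from $m_B'$ to $m_B$ and apply Minkowski's inequality in $L^2(1/p')$. This yields $\chi^2(p\|p')\le\Gamma\sigma^2/n^2$. Composing $j$ steps and applying data processing gives
$$1+\chi^2(\mu\mathsf K^j\|\mu\mathsf K'^j)\le(1+\Gamma\sigma^2/n^2)^\tau\le1+\Gamma/n^2 .\qquad∎$$

**Proof of Proposition 1.** Choose $c_1>0$ and $q_1,q$ with $(1+2c_1)L/\gamma<q_1<q<1$. Apply Lemma 4 with $\zeta=e^{-c_1\kappa}$, so that $r=((1+2c_1)\kappa+\log M)/\gamma$. Let $T=\lceil r/a\rceil\le\Gamma\kappa/\sigma^2$. If $\kappa_0$ is large enough, then
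$$\frac{(r+aT)^2}{\sigma^2T}\le\frac{4a^2T}{\sigma^2}\le2L(r+a)\le2q_1\kappa .$$
Use Lemma 3 with $\Delta^2=2q_1\kappa$ on the event $\|X-Y\|\le r$. Since $\pi\mathsf P^T=\pi$, joint convexity gives
$$\mathsf E_{q\kappa}(\mu\mathsf Q_1\cdots\mathsf Q_T\|\pi)\le\mathsf E_\kappa(\mu\|\pi)+e^{-c_1\kappa}+e^{-(q-q_1)^2\kappa/(4q_1)}.\qquad∎$$

**Proof of Lemma 1.** It suffices to treat $\mu=\pi\mathsf Q_1\cdots\mathsf Q_s$. We may prepend any number of copies of $\mathsf P$ to this product.

For $\kappa\ge\kappa_0$, apply Proposition 1 with input orders $\kappa q^{-j},\dots,\kappa q^{-1}$ on consecutive blocks, the last of which ends with $\mathsf Q_s$. For large $j$, the first block starts from $\pi$. Hence
$$\mathsf E_\kappa(\mu\|\pi)\le\sum_{i\ge1}2e^{-c\kappa q^{-i}}\le\Gamma e^{-c\kappa}.$$
After enlarging $\Gamma$, this holds for all $\kappa\ge0$. Thus $\mu(A)\le e^\kappa\pi(A)+\Gamma e^{-c\kappa}$. Take $\kappa=\frac12\log(1/\pi(A))$, or let $\kappa\to\infty$ if $\pi(A)=0$. ∎

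**Proof of Lemma 2.** Fix $\kappa_1\ge\kappa_0$ with $\sum_{i\ge0}2e^{-c\kappa_1q^{-i}}\le1/16$. Apply Proposition 1 to both laws with orders $\kappa,q\kappa,\dots$, for as long as the order is at least $\kappa_1$. This takes at most $\Gamma\kappa/\sigma^2$ steps. Afterwards both laws satisfy $\mathsf E_{\kappa_1}(\cdot\|\pi)\le1/8$.

Lemma 4 with $\zeta=1/8$ couples each of them to $\pi$ within a constant distance $r_1$, except with probability $1/4$. Gluing the two couplings puts them within $2r_1$ of each other with probability at least $1/2$.

Run $\tau$ more steps. For two points within $2r_1$, Lemma 3 applies with the constant $\Delta=2r_1+L(1+\sigma_0^2)$. Their $\tau$-step laws therefore satisfy $\mathsf E_{\kappa_2}\le1/2$ for a constant $\kappa_2$. By Definition 1, their total variation distance is at most $1-e^{-\kappa_2}/2$. Averaging over the coupling proves the claim with $c_0=e^{-\kappa_2}/4$, and further steps cannot increase the distance. ∎

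**Proof of Theorem 1.** Let $\mu$ be reachable and $j\le\tau$. Put $\mu'=\mu\mathsf K'^j$ and $\nu=\mu\mathsf K^j-\mu'$. We first show that
$$\|\nu\mathsf K^t\|_{\mathrm{TV}}\le\frac\Gamma ne^{-c\sigma\sqrt t}\qquad(t\ge0).\tag{11}$$

The law $\mu'\mathsf K^t$ is reachable. By Lemma 5, the Cauchy–Schwarz inequality and Lemma 1, there are constants $\Gamma_1$ and $c_1\le1$ such that
$$|\nu\mathsf K^t|(A)\le\int\Big|\frac{d\nu}{d\mu'}\Big|\,\mathsf K^t(\cdot,A)\,d\mu'\le\frac\Gamma n\sqrt{\mu'\mathsf K^t(A)}\le\frac{\Gamma_1}n\pi(A)^{c_1}.$$
Write $\nu\mathsf K^t=(\Gamma_1v_t/n)(\mu_+-\mu_-)$ with mutually singular probability measures $\mu_\pm$. Then $v_t\le1$ is non-increasing, and we may assume $v_t>0$. Since $\mu_\pm(A)\le\pi(A)^{c_1}/v_t$, we have $\mathsf E_\kappa(\mu_\pm\|\pi)\le e^{-c_1\kappa}/v_t$.

Lemma 2 now shows that $v_t$ shrinks by a factor $1-c_0$ within $\Gamma\sigma^{-2}\log(16/v_t)$ steps. Passing from the level $(1-c_0)^i$ to $(1-c_0)^{i+1}$ therefore takes at most $\Gamma(i+1)/\sigma^2$ steps. Hence $v_t\le(1-c_0)^i$ for $t\ge\Gamma i^2/\sigma^2$, which proves (11).

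If $T\le t$, the theorem follows from data processing. For finite $T>t$, cut the first $T-t$ steps into blocks of length $\tau$, allowing the earliest block to be shorter. Replace $\mathsf K$ by $\mathsf K'$ one block at a time, starting with the earliest. By (11),
$$\|\pi\mathsf K^T-\pi\mathsf K'^{T-t}\mathsf K^t\|_{\mathrm{TV}}\le\frac\Gamma n\sum_{i\ge0}e^{-c\sqrt{\sigma^2t+i}}\le\frac\Gamma ne^{-c\sigma\sqrt t/2}.$$
Also, $\mathsf E_\varepsilon(\pi\mathsf K'^{T-t}\mathsf K^t\|\pi\mathsf K'^T)\le\delta_t^{\mathrm{comp}}(\varepsilon)$. Adding these two bounds proves the theorem for finite $T$. Convergence in total variation gives the case $T=\infty$. ∎

In the next two proofs, a *controlled chain* is a process
$$W_t=\Pi[(1-\lambda)W_{t-1}+\beta_tu_t+\sigma Z_t],$$
where $\|u_t\|\le1$ and $u_t$ is chosen before $(\beta_t,Z_t)$ is drawn. For any such chain, the conditional mean of $f(W_t)$ given the past is at most $\mathsf Hf(W_{t-1})$.

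**Proof of Proposition 2.** Suppose that (8) fails for every $1$-Lipschitz $f$. We bound the quantity $N$ in (5), which is finite because $\mathcal W$ is bounded.

Let $\pi(A)\ge1/2$ and $f=\mathrm{dist}(\cdot,A)$. By (4) at rate $\gamma_0$, the mean and median of a $1$-Lipschitz function differ by at most a constant. So $\pi(f)\le\Gamma$, and the closed set
$$A'=\{\mathsf H^Sf\le gS+\Gamma\}$$
has $\pi(A')\ge1/2$.

Given $y\in\mathcal W$, let $x$ be a nearest point of $A'$. Run the data-free chain $Y_t$ from $y$, and let a controlled chain $W_t$ from $x$ pursue it with the same Gaussian noise. Take $u_t$ to be the unit vector along $Y_{t-1}-W_{t-1}$ if $(1-\lambda)\|Y_{t-1}-W_{t-1}\|\ge a$, and $u_t=0$ otherwise. Then
$$\|Y_t-W_t\|\le\max\{\|Y_{t-1}-W_{t-1}\|-\beta_t,\ a\}.$$
Since $\mathbb E|\sum_{t\le S}\beta_t-\bar aS|\le a\sqrt S$ and $\mathbb Ef(W_S)\le\mathsf H^Sf(x)$, it follows that
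$$\mathsf P^Sf(y)\le gS+\Gamma\sqrt S+\big(\mathrm{dist}(y,A')-\bar aS\big)_+ .$$

The variable $f(Y_S)$ is a $\sigma\sqrt S$-Lipschitz function of $(Z_1,\dots,Z_S)$. Gaussian concentration gives
$$\mathsf P^Se^{\gamma f}(y)\le\exp\big(\gamma\mathsf P^Sf(y)+\gamma^2\sigma^2S/2\big).$$
Integrate against $\pi$, and use $e^{z_+}\le1+e^z$ and $\gamma\sigma^2/2=\bar a-2g$. For large $S$, we obtain
$$\pi(e^{\gamma f})\le e^{\gamma(\Gamma\sqrt S-gS)}\big(e^{\gamma\bar aS}+N\big)\le\tfrac12\big(e^{\gamma\bar aS}+N\big).$$
Taking the supremum over $A$ gives $N\le e^{\gamma\bar aS}$. By (5), $M_\pi(\gamma)\le e^{2\gamma aS}$, a contradiction. ∎

**Proof of Proposition 3.** *The set.* Put $f_j=\mathsf H^jf$ and $m_j=\pi(f_j)$. Let $J$ maximize $m_j-gj/2$ over $0\le j\le S$. By (8), $m_J-m_0\ge gS/2$. Since $m_j-m_{j-1}\le a$, we have
$$J\ge\frac{gS}{2a},\qquad m_J-m_{J-j}\ge\frac{gj}2\quad(0\le j\le J).\tag{12}$$
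Let $R=\xi g^2S/(24a)$ and
$$F=\Big\{w:\max_{j\le J}|f_j(w)-m_j|>R\Big\}.$$
By (4), $\pi(F)\le2M_0(S+1)e^{-\gamma_0R}\le e^{-cS}$ for large $S$.

*A controller with memory.* Whenever $W_t\notin F$ and no excursion is in progress, begin an excursion of $J$ steps. At its $j$-th step, use a measurably chosen maximizer in the definition of $\mathsf Hf_{J-j}$. Outside excursions, use the control $0$.

During an excursion, $j\mapsto f_{J-j}(W_{t+j})$ is a martingale. It starts at or above $m_J-R$ because $W_t\notin F$. By the Gaussian Poincaré inequality and $\beta_t\in[0,a]$, its increments have conditional variance at most $\sigma^2+a^2$. For each $j$, Chebyshev's inequality and (12) therefore give
$$f_{J-j}(W_{t+j})-m_{J-j}\ge gj/2-2R,$$
except with conditional probability $(\sigma^2+a^2)S/R^2$. When $j>6R/g$, this inequality places $W_{t+j}$ in $F$.

Consequently, for large $S$, the conditional expected number of times among $t,\dots,t+J-1$ spent outside $F$ is at most
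$$1+\frac{6R}g+\frac{J(\sigma^2+a^2)S}{R^2}\le\xi J .$$
Every visit to the complement of $F$ lies in such an interval, and at most $T/J+1$ intervals begin before time $T$. Hence
$$\sum_{t<T}\mathbb P(W_t\notin F)\le\xi(T+J).\tag{13}$$

*Removing the memory.* Any two one-step laws are within $\theta<1$ in total variation. Thus $v\mapsto\mathbf 1_F+\mathsf Hv$ is a $\theta$-contraction on bounded measurable functions modulo constants, in the oscillation norm. Its fixed point gives a bounded $v$ and a number $\vartheta$ with
$$\vartheta+v=\mathbf 1_F+\mathsf Hv.\tag{14}$$
Along the controller above, $\mathbb Ev(W_{t+1})-\mathbb Ev(W_t)\le\vartheta-\mathbb P(W_t\in F)$. Summing and using (13) gives $\vartheta\ge1-\xi$.

Because of the Gaussian noise, the expectation defining $\mathsf Hv$ is uniformly continuous in $(w,u)$. Choose a fine grid, translated so that its faces are $\pi$-null. On each cube meeting $\mathcal W$, let $u$ be the maximizer at one point of $\mathcal W$ in that cube. If the grid is fine enough, then $\mathsf K_uv\ge\mathsf Hv-\xi$ on $\mathcal W$. Integrating (14) against the stationary law $\rho$ of $\mathsf K_u$ gives $\rho(F)\ge\vartheta-\xi\ge1-2\xi$. ∎

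**Proof of Theorem 2.** Let $S$ be the largest integer with $e^{2\gamma aS}<M_\pi(\gamma)$. If $S$ is below the constants in Propositions 2 and 3, the claim is vacuous once $\Gamma$ is large enough. Otherwise, these propositions provide $F$ and $u$.

Let $\rho,\rho'$ be the stationary laws of $\mathsf K_u,\mathsf K'_u$. The drift of $\mathsf K'_u$ has norm at most $sa$, and $sL<\gamma_0$. Lemma 1, applied with $(sL,\gamma_0,M_0,\sigma)$ in place of $(L,\gamma,M,\sigma_0)$, gives $\rho'(F)\le\Gamma e^{-cS}$. Hence
$$\mathsf E_\varepsilon(\rho\|\rho')\ge1-2\xi-\Gamma e^{\varepsilon-cS}\ge1-3\xi>\delta\tag{15}$$
in the stated range of $\varepsilon$.

It remains to realize these kernels, approximately, by a smooth loss. Let $U_\zeta$ be the $\zeta$-neighborhood of the faces of the grid. For each cube $Q$ meeting $\mathcal W$, let $u_Q$ be the value of $u$ on $Q$. Let $\chi_Q$ be a smooth cutoff supported inside $Q$ and equal to $1$ at points of $Q$ farther than $\zeta/2$ from its faces. Define
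$$\ell(w,x)=-Cx\sum_Q\chi_Q(w)\langle u_Q,w\rangle,\qquad x\in[0,1].$$
On $\mathcal W\setminus U_\zeta$, clipping is inactive and $-\eta\nabla\ell(w,x)=xa\,u(w)$. There, the DP-SGD kernels for $\mathcal X$ and $\mathcal X'$ agree with $\mathsf K_u$ and $\mathsf K_u'$.

Let $\tilde\rho$ be the stationary law of DP-SGD on $\mathcal X$. Contraction gives
$$\|\tilde\rho-\rho\|_{\mathrm{TV}}\le\theta\|\tilde\rho-\rho\|_{\mathrm{TV}}+\rho(U_\zeta),$$
and the same holds for $\mathcal X'$. Each of $\rho,\rho',\pi$ is the image under $\Pi$ of a measure equivalent to Lebesgue measure, so they have the same null sets. Thus $\rho(U_\zeta)$ and $\rho'(U_\zeta)$ tend to $0$ with $\zeta$. The strict inequality (15) therefore persists for small $\zeta$. ∎

**Proof of Corollary 1.** For part 1, apply Theorem 1 with any $\gamma\in(L,\gamma^*)$. For part 2, choose $\gamma_0<\gamma^*<\gamma$ close enough to $\gamma^*$ that (7) holds. Over the family, $M_\pi(\gamma_0)$ is bounded and $M_\pi(\gamma)$ is not. Theorem 2 now applies for every $\delta<1$. ∎

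**Proof of Theorem 3.** Let $f$ be smooth and $1$-Lipschitz, with Lipschitz gradient. Take $\ell(w,x)=-Cxf(w)$ for $x\in[-1,1]$. Clipping is inactive, and (2) is the projected stochastic gradient Langevin algorithm with step $h=\sigma^2/2$. Its target $\mu$ is proportional to $e^{L\bar xf}\pi_0$, where $\bar x$ is the mean of the dataset.

We use a theorem of Lamperski [Lam21, Theorem 1]. For a convex body, Lipschitz gradients and i.i.d. sub-Gaussian gradient noise, it gives, from any initial law,
$$\mathrm W_1(\mathrm{Law}(W_k),\mu)\le\Gamma e^{-chk}+\Gamma(h\log k)^{1/4}\qquad(h\le\tfrac12,\ k\ge4).$$
Here $\mathrm W_1$ is the Wasserstein distance, and the constants do not depend on $h$ or $k$. Start from the stationary law and take $k=\lceil h^{-2}\rceil$. This shows that the stationary law converges to $\mu$ in $\mathrm W_1$.

With $f=0$, we get $\pi\to\pi_0$. The functions $e^{\pm\gamma f}$, for $1$-Lipschitz $f$ vanishing at a fixed point, are uniformly bounded and uniformly Lipschitz on $\mathcal W$. Hence $M_\pi(\gamma)\to M_{\pi_0}(\gamma)$.

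For the lower bound, put $\Psi_j=\log\pi_0(e^{jLf/n})$ and $D_j=\Psi_{j+1}-2\Psi_j+\Psi_{j-1}$. Then
$$\sum_{|j|<n}(n-|j|)D_j=\Psi_n+\Psi_{-n},\qquad\sum_{|j|<n}(n-|j|)=n^2 .$$
So some $|j|<n$ has $D_j\ge(\Psi_n+\Psi_{-n})/n^2$. Let the first $n-1$ records sum to $j$, and let the last be $+1$ or $-1$. The two targets $\mu_\pm$ satisfy
$$1-\mathsf E_\varepsilon(\mu_+\|\mu_-)\le e^{\varepsilon/2}\int\sqrt{d\mu_+\,d\mu_-}=e^{\varepsilon/2-D_j/2}.$$
Since $\mathsf E_\varepsilon$ is weakly lower semicontinuous, $\delta^\circ(\varepsilon)\ge1-e^{\varepsilon/2-D_j/2}$. By mollification, the supremum of $\Psi_n+\Psi_{-n}$ over our functions $f$ is $\log M_{\pi_0}(L)$. ∎

**Proof of Corollary 2.** Part 1 follows from Theorems 1 and 3, because the constants in Theorem 1 are uniform over $\sigma\le1$.

For part 2, rescale space so that $L=1$. This changes neither the privacy loss nor $L\|\mathrm{Cov}(\pi_0)\|_{\mathrm{op}}^{1/2}$. The KLS theorem [BKL26, Theorem 1.1] states that isotropic log-concave measures have a universally bounded Poincaré constant. By a linear change of variables, $C_P(\pi_0)\le\Gamma\|\mathrm{Cov}(\pi_0)\|_{\mathrm{op}}$.

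A Poincaré inequality implies $\pi_0(e^{\gamma(f-\pi_0(f))})\le3$ for $1$-Lipschitz $f$ and $\gamma\le C_P^{-1/2}$ [BL97]. So $M_{\pi_0}(2)\le9$ if $c$ is small enough. For small $\sigma$, Theorem 1 then applies with $(L,\gamma,M,\sigma_0)=(1,2,10,1)$. Conversely, linear test functions give $M_{\pi_0}(\gamma)\ge1+\gamma^2\|\mathrm{Cov}(\pi_0)\|_{\mathrm{op}}$, so unbounded covariances force $\gamma^*=0$.

Part 3 follows from Appendix A, using (9) in Theorem 3. ∎

## References

[ACG+16] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[AD23] S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.

[Alb91] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 1991.

[Ann24] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

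[AT22] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. arXiv:2205.13710.

[ATW06] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[BFG25] M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

[BKL26] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[BL97] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 1997.

[CBP24] T. Cebere, A. Bellet and N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.

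[CCN21] H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.

[CL25] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

[CWCL24] E. Chien, H. Wang, Z. Chen and P. Li. Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning. arXiv:2401.10371.

[CYS21] R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[FMTT18] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[HM11] M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

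[Lam21] A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. arXiv:2012.12137.

[LZH+25] H. Liang, W. Zhang, X. He, K. Wu and H. Xing. An improved privacy and utility analysis of differentially private SGD with bounded domain and smooth losses. arXiv:2502.17772.

[Mil10] E. Milman. Isoperimetric and concentration inequalities: Equivalence under curvature lower bound. *Duke Math. J.*, 2010.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[Wan97] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.

[YS22] J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.
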